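\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{teo}{Theorem}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[teo]{Definition}
\newtheorem{ejem}[teo]{Example}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\EV}{\operatorname{EV}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ii}{\operatorname{i}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Small eigenvalues of degree-one polynomials in a random matrix with rapidly decaying spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
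Let $A$ be an $n\times n$ unitarily invariant Hermitian matrix with prescribed, rapidly decaying eigenvalues, and let $X=\sum h_{rs}B_rAB_s^*$ be Hermitian, where the $B_r$ are bounded and converge in distribution to linearly independent elements. The formula of Arizmendi and Celestino gives the largest eigenvalues of $X$ in terms of the Gram matrix of the $B_r$. We show that the eigenvalues at depth $tn$, for $t$ below an explicit threshold, obey the same formula with the Gram matrix replaced by a multiple of a non-commutative Student scatter matrix. For geometric decay, and under a stability condition on the $B_r$, the new formula misses only a bounded number of eigenvalues, and we find their limit law.
\end{abstract}

\section{Introduction}

Free probability describes the spectrum of a polynomial in large, randomly rotated matrices. When one of the matrices converges to a compact operator, almost all eigenvalues tend to zero, and the remaining ones are governed by the cyclic monotone independence of Collins, Hasebe and Sakuma \cite{CHS}. For instance, let $A$ have eigenvalues $a_j$, and let the spectral distribution of $B$ have mean $m$ and variance $\sigma^2$. The limiting eigenvalues of $AB+BA$ are then $(m\pm\sqrt{m^2+\sigma^2})a_j$, and those of $\ii(AB-BA)$ are $\pm\sigma a_j$. Arizmendi and Celestino \cite{AC} explained both formulas by a single one: the eigenvalues of $\sum_{r=1}^k b_rac_r$ are the products $\theta a_j$, where $\theta$ runs over the eigenvalues of $(\tau(c_rb_s))_{r,s}$. Later work has provided matrix models for this independence \cite{CLS} and fluctuations in the finite rank case \cite{CFHLS}. These results, like the theory of outliers \cite{BBC}, concern eigenvalues of fixed index.

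The formula of \cite{AC} is illustrated there with $a_j=2^{-j}$, $n=300$ and the first fifteen eigenvalues. It cannot stay accurate to the end of the spectrum, since it assigns $kn$ eigenvalues to a matrix of size $n$. We ask what replaces it further down. The eigenvalues in question are exponentially small, so the question is one of relative error, and neither the moments nor the limiting distribution see them.

It turns out that the formula keeps its shape, while its coefficients move with the depth $t=j/n$. Here is the answer for the two polynomials above. Given a probability measure $\mu$ on $\mathbb{R}$ and $t>0$, consider the equations
\begin{equation}\label{student}
\int\frac{d\mu(x)}{1-t+t\,(x-m_t)^2/\sigma_t^2}=1,\qquad
\int\frac{(x-m_t)\,d\mu(x)}{1-t+t\,(x-m_t)^2/\sigma_t^2}=0,\qquad \sigma_t>0 .
\end{equation}
They are the likelihood equations for fitting to $\mu$ a Student law with location $m_t$, scale $\sigma_t$ and $(1-t)/t$ degrees of freedom. Let $m_0$ and $\sigma_0$ be the mean and standard deviation of $\mu$, which is the Gaussian fit. At $t=1/2$ we have the Cauchy fit.

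\begin{teo}\label{intro}
Let $0<q<1$ and $A=U\diag(1,q,\dots,q^{n-1})U^*$, with $U$ a Haar unitary. Let $B=B(n)$ be deterministic Hermitian matrices of bounded norm whose spectral distributions converge to $\mu$, and assume that every atom of $\mu$ has mass less than $1/2$.
\begin{enumerate}
\item For each $\eps>0$ there is $C_\eps$ such that the following holds for large $n$, with probability at least $1-\eps$. All but $C_\eps$ eigenvalues of $AB+BA$, respectively of $\ii(AB-BA)$, agree up to factors in $[1-\eps,1+\eps]$ with distinct members of the list
$$\frac{1-2t}{1-t}\Big(m_t\pm\sqrt{m_t^2+\sigma_t^2}\Big)q^j,\quad\text{respectively}\quad \pm\frac{1-2t}{1-t}\,\sigma_t\,q^j,\qquad t=\frac jn,\quad 0\le j<\frac n2 .$$
\item As $n\to\infty$ with fixed parity, the eigenvalues of the inverse of either matrix, multiplied by $q^{n/2}/n$, converge in law. The limit depends on $\mu$ only through $(m_{1/2},\sigma_{1/2})$.
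\end{enumerate}
\end{teo}

Our main results treat selfadjoint polynomials that are homogeneous of degree one in $A$, with coefficients that need not commute. Theorem \ref{bulk} gives the eigenvalues down to an explicit depth $t_*$ for rapidly decaying $a_j$. Theorem \ref{bottom} reaches the bottom of the spectrum for geometric decay and stable coefficients. We do not treat higher degrees in $A$, or power-law decay.

Several ingredients have known origins. For $k=1$, our equation \eqref{scatter} for the coefficients is Newman's equation for Lyapunov exponents \cite{New}, which Kargin solved with the $S$-transform \cite{Kar}. For commuting normal coefficients it is the equation for the Student and Tyler scatter matrices \cite{KT,Tyl}. At $t=1/k$ it is an operator scaling equation \cite{GGOW,FM}. Our convexity argument and subspace conditions are adapted from that literature. The passage from a graded triangular factorization to relative eigenvalue bounds follows an idea of Barlow and Demmel \cite{BD}. What is new is the link between these objects and the spectrum, and the isotropy estimate of Proposition \ref{iso}, which gives access to the last eigenvalues.

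Section 2 describes the model and collects the tools we quote. Section 3 contains the main results and their proofs. In Section 4 we deduce Theorem \ref{intro} and solve some examples in closed form.

\section{Preliminaries}

\subsection{The Model}

We write $\tr=\frac1n\Tr$. For a row $b=(b_1,\dots,b_k)$ and $K\in M_k(\C)$, we put $bKb^*=\sum_{r,s}b_rK_{rs}b_s^*$ and $\tau(b^*xb)=(\tau(b_r^*xb_s))_{r,s}\in M_k(\C)$. Rows of matrices are treated in the same way. The letters $C,c$ denote positive constants that do not depend on $n$. The following is assumed throughout.
\begin{enumerate}
\item[(A)] $A=U\diag(a_0,\dots,a_{n-1})U^*$ with $U$ a Haar unitary. The $a_j$ are non-zero reals, $|a_j|$ is non-increasing, and $\max_{j\le n}|a_{j+\lceil\eps n\rceil}/a_j|\to0$ for every $\eps>0$.
\item[(B)] $B=(B_1,\dots,B_k)$ is a row of deterministic $n\times n$ matrices of uniformly bounded norm. It converges in $*$-distribution to a row $b$ of linearly independent elements of a von Neumann algebra $\B$ with a faithful normal tracial state $\tau$.
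\end{enumerate}
Condition (A) is what we mean by rapid decay. It holds for $a_j=e^{-j^\gamma}$ with any $\gamma>0$, and for $a_j=e^{-\log^2(j+1)}$. We fix an invertible Hermitian $H=(h_{rs})\in M_k(\C)$ and study
$$X_n=\sum_{r,s=1}^k h_{rs}B_rAB_s^* .$$
Every selfadjoint polynomial that is homogeneous of degree one in $A$ can be written in this form. In this notation the formula of \cite{AC} is $\bigsqcup_j a_j\EV(H\tau(b^*b))$, where $\EV$ denotes the multiset of eigenvalues.

\begin{defi}
For a non-zero subspace $E\subset\C^k$ with orthogonal projection $P_E$, let $\varrho(E)$ be the trace of the support projection of $bP_Eb^*$. The \emph{critical depth} is
$$t_*=\inf_E\frac{\varrho(E)}{\dim E}\le\frac1k .$$
We call $B$ \emph{stable} if $k\ge2$, $BB^*\ge c$ for all $n$, and $\varrho(E)>\dim E/k$ whenever $0<\dim E<k$. In that case $t_*=1/k$.
\end{defi}

We realize the columns $u_0,\dots,u_{n-1}$ of $U$ as the Gram--Schmidt orthonormalization of independent complex Gaussian vectors $g_0,\dots,g_{n-1}$ with covariance $I/n$. Put $\F_j=\sigma(g_0,\dots,g_{j-1})$ and $V_j=(B_1u_j,\dots,B_ku_j)$, so that
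$$X_n=\sum_{j<n} a_jV_jHV_j^*.$$
Let $Q_m$ be the orthogonal projection onto
$$W_m=\{B_ru_j: j<m,\ r\le k\}^\perp=\{B_rg_j: j<m,\ r\le k\}^\perp .$$

\subsection{Tools from Free Probability and Matrix Analysis}

Let $\pi$ be a free Poisson element of rate $t$, so that all its free cumulants equal $t$, and let it be free from $\B$. By \cite[Theorem 3.6]{NSS}, its $\B$-valued cumulants are $\kappa_l(\pi x_1,\dots,\pi x_{l-1},\pi)=t\,\tau(x_1)\cdots\tau(x_{l-1})$. Hence $y=\sum_rb_r\pi b_r^*$ has $\B$-valued $R$-transform
\begin{equation}\label{Rtr}
R_y(x)=t\,b\,\big(1-\tau(b^*xb)\big)^{-1}b^* .
\end{equation}
Recall that $G(z)=\mathbb{E}_\B[(z-y)^{-1}]$ satisfies $G(z)^{-1}+R_y(G(z))=z$ for large $|z|$. For this, and for the almost sure asymptotic freeness of Gaussian and deterministic matrices, see \cite{MS}.

\begin{teo}[Theorem 1.1 in \cite{BC}]\label{BC}
Consider a fixed selfadjoint polynomial in independent normalized GUE matrices and deterministic matrices of uniformly bounded norm. Let $\nu_n$ be its distribution when the GUE matrices are replaced by a semicircular system free from $(M_n(\C),\tr)$. If a compact interval stays at a distance at least $\delta>0$ from the support of $\nu_n$ for all large $n$, then almost surely, for all large $n$, it contains no eigenvalue of the polynomial.
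\end{teo}

For a compact selfadjoint operator or a real multiset $X$, let $\lambda_l^+(X)$ be the $l$-th largest positive eigenvalue or element, or $0$ if there are fewer than $l$. Put $\lambda_l^-(X)=\lambda_l^+(-X)$. The min-max principle, applied to $Y\pm\eps|Y|$, gives the following.

\begin{lem}\label{compare}
Let $X,Y$ be Hermitian with $\pm(X-Y)\le\eps|Y|+\eta$, where $0\le\eps<1$ and $\eta\ge0$. Then $|\lambda_l^\pm(X)-\lambda_l^\pm(Y)|\le\eps\lambda_l^\pm(Y)+\eta$ for all $l$.
\end{lem}

Finally, a uniformly distributed unit vector $u\in\C^{n'}$ satisfies the standard bounds
\begin{equation}\label{sphere}
\Big\|u^*Tu-\frac{\Tr T}{n'}\Big\|_{L^s}\le \frac{C_s\|T\|_{HS}}{n'}\quad(s\ge2),\qquad \mathbb{E}\,e^{\operatorname{Re}\langle\zeta,u\rangle}\le e^{\|\zeta\|^2/4n'} .
\end{equation}
Given $\F_i$ with $i\le j$, the vector $u_j$ is uniform on the unit sphere of $\{u_0,\dots,u_{i-1}\}^\perp$.

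\section{Main Results}

\subsection{The Scatter Matrix at Depth $t$}

The Gram matrix $\tau(b^*b)$ is the solution at $t=0$ of the equation
\begin{equation}\label{scatter}
\Sigma=\tau\big(b^*N^{-1}b\big),\qquad N=1-kt+t\,b\Sigma^{-1}b^*,\qquad \Sigma>0 .
\end{equation}

\begin{prop}\label{exist}
We have $t_*>0$. For $0\le t<t_*$, equation \eqref{scatter} has a unique solution $\Sigma(t)$. It satisfies $\tau(N^{-1})=1$, and it is bounded uniformly in $t$. If $B$ is stable, then \eqref{scatter} also has a solution $\Sigma_*$ at $t=1/k$ with $\tau(N^{-1})=1$.
\end{prop}

\begin{proof}
Suppose that $\varrho(E)>\gamma$ for all $E$ of dimension $i$. The sets $\{E:\tau(1_{(\delta,\infty)}(bP_Eb^*))>\gamma+\delta\}$ are open, increase as $\delta\downarrow0$, and cover the Grassmannian. So one of them is the whole Grassmannian. Taking $\gamma=0$ shows that $t_*>0$. Moreover, if $K>0$ has eigenvalues $\kappa_1\ge\dots\ge\kappa_k$, then $K\ge\kappa_iP_E$ for some $E$ of dimension $i$. Therefore
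\begin{equation}\label{quant}
\text{the decreasing quantile function of $bKb^*$ is at least $\delta\kappa_i$ on $(0,\gamma+\delta)$.}
\end{equation}

Let $0<t<t'<t_*$, and consider on positive definite matrices the function
$$\Phi_t(K)=\tau\log(1+bKb^*)-t\log\det K .$$
Its critical points are the solutions of $\tau(b^*(1+bKb^*)^{-1}b)=tK^{-1}$. This is \eqref{scatter} for $K=\frac t{1-kt}\Sigma^{-1}$. By \eqref{quant} with $\gamma=it'$,
$$\Phi_t(K)\ge\sum_{i=1}^k\big(t'\log(1+\delta\kappa_i)-t\log\kappa_i\big),$$
so the sublevel sets of $\Phi_t$ are compact and a minimizer exists.

Any two distinct positive definite matrices lie on a path $s\mapsto ge^{sZ}g^*$ with $Z=Z^*\ne0$, along which $\log\det$ is affine. Fix $s$ and put $b'=bge^{sZ/2}$ and $\Pi=b'^*(1+b'b'^*)^{-1}b'\in M_k(\B)$. The second derivative of $\Phi_t$ along the path at $s$ is $(\Tr\otimes\tau)(Z\Pi Z(1-\Pi))$. This is positive, because $1-\Pi=(1+b'^*b')^{-1}\ge c$, and $\tau(\Pi)>0$ by linear independence. Thus $\Phi_t$ is strictly convex along these paths, and it has a unique critical point $K_t$.

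Next, $1=\tau(N^{-1}N)=(1-kt)\tau(N^{-1})+kt$ gives $\tau(N^{-1})=1$. Hence $|\Sigma_{rs}|\le\|b_r\|\|b_s\|$.

If $B$ is stable, use \eqref{quant} with $\gamma=i/k$ for $i<k$ and $\delta<1/k$, together with $bKb^*\ge c\kappa_k$. We obtain
$$\tau\log(bKb^*)-\tfrac1k\log\det K\ge\delta\log(\kappa_1/\kappa_k)-C .$$
The left side is invariant under scaling of $K$, so it attains its minimum. The inverse of a minimizer solves \eqref{scatter} at $t=1/k$, and a suitable multiple satisfies $\tau(N^{-1})=1$.
\end{proof}

The matrix $\Sigma(t)$ is the Gram matrix of $B$ as seen from the space $W_{\lfloor tn\rfloor}$.

\begin{prop}\label{average}
The function $\Sigma$ is continuous on $[0,t_*)$. For each $t<t_*$, almost surely $\tr Q_{\lfloor tn\rfloor}\to1-kt$ and
$$\max_{m\le tn}\big\|\tr(B^*Q_mB)-(1-km/n)\,\Sigma(m/n)\big\|\to0 .$$
\end{prop}

\begin{proof}
Let $t>0$ and $m=\lfloor tn\rfloor$. The matrix $\Xi_n=\sum_r\sum_{j<m}B_rg_jg_j^*B_r^*$ has kernel $W_m$. Almost surely it is bounded, and $(B,\Xi_n)$ converges in distribution to $(b,y)$, with $y$ as in \eqref{Rtr}. For $\eta>0$ put $F_\eta=\mathbb{E}_\B[\eta(\eta+y)^{-1}]$. By \eqref{Rtr} at $z=-\eta$,
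$$F_\eta=(1+bK^\eta b^*)^{-1},\qquad\text{where } K^\eta=t\big(\eta+\tau(b^*F_\eta b)\big)^{-1}.$$
This holds for large $\eta$, and then for all $\eta>0$ by analyticity.

It follows that $K^\eta$ is a critical point of $\Phi_t+\eta\Tr$. This function is convex along the paths used above, so $K^\eta$ minimizes it, and $\Phi_t(K^\eta)\le\Phi_t(K_t)+\eta\Tr K_t$. Compactness of the sublevel sets gives $K^\eta\to K_t$ as $\eta\to0$. Hence $F_\eta\to(1-kt)N^{-1}$ in norm, and $\tau(F_\eta)\to1-kt$.

Now $\eta(\eta+\Xi_n)^{-1}\ge Q_m$ and $\tr Q_m\ge1-kt$. Therefore
$$\limsup_n\ \tr\big|\eta(\eta+\Xi_n)^{-1}-Q_m\big|\le\tau(F_\eta)-(1-kt).$$
Letting $\eta\to0$, we get $\tr Q_m\to1-kt$ and $\tr(B^*Q_mB)\to(1-kt)\Sigma(t)$ almost surely. Both limits are trivial for $t=0$.

Finally, $Q_m-Q_{m+1}$ has rank at most $k$, so $m\mapsto\tr(B^*Q_mB)$ has increments $O(1/n)$. Thus $(1-kt)\Sigma(t)$ is Lipschitz and the convergence is uniform.
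\end{proof}

\subsection{Eigenvalues at Macroscopic Depth}

Our replacement for the cyclic monotone formula is the real multiset
\begin{equation}\label{Lambda}
\Lambda_n=\bigsqcup_{0\le j<t_*n}\ \frac{n-kj}{n-j}\;a_j\,\EV\big(H\,\Sigma(j/n)\big).
\end{equation}

\begin{teo}\label{bulk}
Assume (A) and (B), and let $0<t<t_*$. Almost surely,
$$\frac{\lambda_l^\pm(X_n)}{\lambda_l^\pm(\Lambda_n)}\longrightarrow1$$
uniformly over all $l$ such that $\lambda_l^\pm(\Lambda_n)\ge|a_{\lfloor tn\rfloor}|$.
\end{teo}

By (A), every element of \eqref{Lambda} with $j\le sn$, where $s<t$, eventually exceeds this threshold in modulus. So when $t_*=1/k$, the theorem accounts for all but $o(n)$ eigenvalues.

\begin{proof}
Fix $t'\in(t,t_*)$ and $m=\lfloor t'n\rfloor$. Apply the Gram--Schmidt process to the columns of $V_0,V_1,\dots$ in order, letting a dependent column produce the zero vector. Call $O_j$ the $n\times k$ block obtained from $V_j$, and put $R_{ij}=O_i^*V_j$. Then $V_j=\sum_{i\le j}O_iR_{ij}$. The block $R_{jj}$ is upper triangular with non-negative diagonal, and
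$$R_{jj}^*R_{jj}=S_j:=V_j^*Q_jV_j .$$

\emph{Diagonal blocks.} The entries of $S_j$ are $u_j^*B_r^*Q_jB_su_j$. The matrix $B_r^*Q_jB_s$ is $\F_j$-measurable, and both it and its adjoint annihilate $u_0,\dots,u_{j-1}$. By \eqref{sphere},
\begin{equation}\label{pivot}
\Big\|S_j-\frac{\Tr(B^*Q_jB)}{n-j}\Big\|_{L^s}\le\frac{C_s\sqrt{\dim W_j}}{n-j}\qquad\text{conditionally on }\F_j .
\end{equation}
Take $s=6$ and apply the Borel--Cantelli lemma and Proposition \ref{average}. Almost surely,
$$\max_{j<m}\Big\|S_j-\frac{n-kj}{n-j}\Sigma(j/n)\Big\|\to0.$$
In particular, the columns of $V_0,\dots,V_{m-1}$ are eventually independent. Also $R_{jj}-L_j\to0$ uniformly, where $L_j$ is the upper triangular Cholesky factor of $\frac{n-kj}{n-j}\Sigma(j/n)$. The norms of $L_j$ and $L_j^{-1}$ are bounded for $j<m$.

\emph{Off-diagonal blocks.} Let $T$ have the blocks $T_{ij}=|a_j/a_i|^{1/2}R_{ij}$ for $i<j<m$, and zeros elsewhere. We claim that $\|T\|\to0$ almost surely.

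Cut $[0,m)$ into consecutive intervals of length $\ell=\lceil\eps n\rceil$, the last one possibly shorter. For two such intervals $I,J$, let $\chi\le1$ be the largest weight $|a_j/a_i|^{1/2}$ occurring in the submatrix $T_{IJ}$. For fixed unit vectors $x,y$,
$$\langle x,T_{IJ}y\rangle=\sum_{j\in J}\Big\langle\sum_{i\in I,\,i<j}|a_j/a_i|^{1/2}O_ix_i,\ V_jy_j\Big\rangle=\sum_{j\in J}\langle\zeta_j,u_j\rangle .$$
Here $\zeta_j$ is $\F_j$-measurable, and $\|\zeta_j\|\le C\chi\|y_j\|$ because the $O_i$ are partial isometries with orthogonal ranges. Since $n-j\ge(1-t')n$, successive conditioning in \eqref{sphere} gives
$$\mathbb{P}\big(|\langle x,T_{IJ}y\rangle|>\chi s\big)\le4e^{-cns^2}.$$
A union bound over $\frac14$-nets, each with at most $9^{2k\ell}$ points, shows that $\|T_{IJ}\|\le C\chi\sqrt\eps$ outside an event of probability $4e^{-\ell}$. The constant $C$ does not depend on $\eps$.

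The pairs with $I,J$ equal or adjacent form two block diagonals, of total norm at most $2C\sqrt\eps$. There are boundedly many other pairs, and for them $\chi\to0$ by (A). Thus $\limsup\|T\|\le2C\sqrt\eps$ for every $\eps$, which proves the claim.

\emph{Conclusion.} Put $\alpha=\bigoplus_{j<m}|a_j|I_k$, $\tilde R=\bigoplus_{j<m} R_{jj}+T$ and $Y=\bigoplus_{j<m}a_jL_jHL_j^*$. The non-zero eigenvalues of $\sum_{j<m}a_jV_jHV_j^*$ are those of
$$\alpha^{1/2}\tilde R\Big(\bigoplus_{j<m}\operatorname{sgn}(a_j)H\Big)\tilde R^*\alpha^{1/2}=Y+\alpha^{1/2}Z\alpha^{1/2},\qquad\text{with }\|Z\|\to0 .$$
Since $|Y|\ge c\alpha$, Lemma \ref{compare} applies with $\eps=\|Z\|/c$ and $\eta=0$. The eigenvalues of $Y$ are the elements of \eqref{Lambda} with $j<m$. The other elements, and the norm of $\sum_{j\ge m}a_jV_jHV_j^*$, are at most $C|a_m|$ in modulus. Therefore
$$|\lambda_l^\pm(X_n)-\lambda_l^\pm(\Lambda_n)|\le o(1)\,\lambda_l^\pm(\Lambda_n)+C|a_m| .$$
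By (A), $a_m/a_{\lfloor tn\rfloor}\to0$.
\end{proof}

\subsection{Isotropy of the Remaining Subspace}

Near the bottom of the spectrum $W_m$ has bounded dimension, and Proposition \ref{average} says nothing. We will show that when $m/n$ is close to $1/k$, \emph{every} unit vector of $W_m$ sees approximately the Gram matrix $\Sigma_*$. Such a statement passes to all the smaller spaces $W_j$, $j\ge m$. It comes from the following inequality, whose proof is a Fock space argument in the spirit of Lehner \cite{Leh}.

\begin{lem}\label{ineq}
Let $D=(D_1,\dots,D_k)$ be deterministic matrices of uniformly bounded norm with $\tr(D^*D)=I_k$. Let $0<t<1$ and $m=\lfloor tn\rfloor$. Almost surely, uniformly over the vectors $v$ orthogonal to all $D_rg_j$ with $j<m$,
$$t\,\langle v,DD^*v\rangle\le(1+o(1))\|v\|^2 .$$
\end{lem}

\begin{proof}
Fix $\eps>0$, put $t_n=m/n$, and define
$$f(\pi)=1+\eps-t_nDD^*+(1+\eps^{-1})\sum_rD_r\pi D_r^* .$$
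We have $\sum_{j<m}g_jg_j^*=GPG^*$, where $P$ is a deterministic projection and the Ginibre matrix $G$ is a linear combination of two independent GUE matrices. In the free model of Theorem \ref{BC}, $G$ becomes a circular element. Then $GPG^*$ becomes a free Poisson element $\pi$ of rate $t_n$ that is free from $M_n(\C)$.

The same joint distribution is realized in the reduced free product of $(M_n(\C),\tr)$ with the Toeplitz algebra in its vacuum state. There we take $\pi=(\ell+\sqrt{t_n})(\ell+\sqrt{t_n})^*$, where $\ell$ is the shift. On the free product Hilbert space, $\ell^*x\ell=\tr(x)$ for $x\in M_n(\C)$. So the $D_r\ell$ are isometries with orthogonal ranges, and every vector $\xi$ satisfies $\sum_r\|\ell^*D_r^*\xi\|^2\le\|\xi\|^2$. Writing $\sqrt{t_n}=(\ell^*+\sqrt{t_n})-\ell^*$, we get
$$t_n\sum_r\|D_r^*\xi\|^2\le(1+\eps)\|\xi\|^2+(1+\eps^{-1})\sum_r\|(\ell^*+\sqrt{t_n})D_r^*\xi\|^2 .$$
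That is, $f(\pi)\ge0$.

Clearly $f(GPG^*)\ge-C$. Theorem \ref{BC}, applied to $[-C,-\eps]$, shows that almost surely $f(GPG^*)\ge-\eps$ for large $n$. Evaluating at $v$ gives $t_n\langle v,DD^*v\rangle\le(1+2\eps)\|v\|^2$.
\end{proof}

\begin{prop}\label{iso}
Let $B$ be stable. There is $C$ such that for each $t\in(0,1/k)$, almost surely,
$$\limsup_n\ \max_{r,s}\big\|Q_m\big(B_sB_r^*-(\Sigma_*)_{rs}\big)Q_m\big\|\le C\sqrt{1-kt},\qquad m=\lfloor tn\rfloor .$$
Consequently $\Sigma(t)\to\Sigma_*$ as $t\uparrow1/k$, and $\Sigma_*$ is unique.
\end{prop}

\begin{proof}
Put $N_n=B\Sigma_*^{-1}B^*/k\ge c$ and $D=N_n^{-1/2}B\Sigma_*^{-1/2}$. The row $D$ converges in distribution to $\hat b=N^{-1/2}b\Sigma_*^{-1/2}$, and
$$DD^*=k,\qquad \hat b\hat b^*=k,\qquad\tau(\hat b^*\hat b)=I_k .$$

\emph{A spectral gap.} The element $\Pi=\hat b^*\hat b/k$ is a projection in $M_k(\B)$. On Hermitian $k\times k$ matrices consider $\Psi(Z)=k\,\tau(\Pi Z\Pi)$. This map fixes $I_k$, is symmetric for the trace inner product, and satisfies
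$$\Tr\big(Z(Z-\Psi Z)\big)=k\,\|(1-\Pi)Z\Pi\|_2^2 .$$
If $\Psi Z=Z$, then $\Pi$ commutes with $Z$, and hence with each spectral projection $P_E$ of $Z$. Then $\hat bP_E\hat b^*/k$ is a projection of trace $\dim E/k$, so $\varrho(\Sigma_*^{-1/2}E)=\dim E/k$. Stability forces $Z$ to be scalar. Therefore the range of $\operatorname{id}-\Psi$ consists of all traceless Hermitian matrices.

\emph{Linearizing the inequality.} Let $\eps=\pm\sqrt{1-kt}$. We may assume that $|\eps|$ is small, since otherwise the bound is trivial. Take $w\in W_m$, normalized so that $v=N_n^{1/2}w$ is a unit vector. Then $v\perp D_rg_j$ for $j<m$. Define $\phi(Z)=\langle v,DZD^*v\rangle/k$, a state on $M_k(\C)$. All errors below are uniform in $w$.

Let $Y$ be either $N_n^{-1}$ or $DZD^*/k$, with $Z$ in a fixed basis of the Hermitian matrices, and let $y\in\B$ be its limit. Put $M=1+\eps Y$ and
$$\Gamma=\tr(D^*M^{-1}D)=I_k-\eps\,\tau(\hat b^*y\hat b)+O(\eps^2)+o(1).$$
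Apply Lemma \ref{ineq} to the row $M^{-1/2}D\Gamma^{-1/2}$ and the vector $M^{1/2}v$. It gives $kt\,\phi(\Gamma^{-1})\le\langle v,Mv\rangle+o(1)$. Since $kt=1-\eps^2$, this reads
$$\eps\,\phi\big(\tau(\hat b^*y\hat b)\big)\le\eps\,\langle v,Yv\rangle+O(\eps^2)+o(1).$$
Using both signs of $\eps$, we obtain for large $n$
\begin{equation}\label{lin}
\langle v,Yv\rangle=\phi\big(\tau(\hat b^*y\hat b)\big)+O(\eps).
\end{equation}

For $Y=DZD^*/k$, this says that $\phi(Z-\Psi Z)=O(\eps)$. By the spectral gap, $\phi(Z)=\Tr Z/k+O(\eps)\|Z\|$ for all $Z$. For $Y=N_n^{-1}$, equation \eqref{lin} now gives $\|w\|^2=\tau(N^{-1})+O(\eps)=1+O(\eps)$. Hence
$$\langle w,BZB^*w\rangle=k\,\phi(\Sigma_*^{1/2}Z\Sigma_*^{1/2})=\big(\Tr(Z\Sigma_*)+O(\eps)\|Z\|\big)\|w\|^2 .$$
Taking for $Z$ the matrix units proves the bound. The last assertion follows because $\tr(B^*Q_mB)/\tr Q_m\to\Sigma(t)$ by Proposition \ref{average}.
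\end{proof}

\subsection{The Bottom of the Spectrum}

We first describe the limit object. Its parameters are $q\in(0,1)$, an integer $d\in\{1,\dots,k\}$, and non-zero reals $\theta_1,\dots,\theta_k$. For $\nu=kj+r\in\mathbb{Z}$ with $1\le r\le k$, write $j(\nu)=j$ and $\theta_\nu=\theta_r$. Let $\R=(\R_{\iota\nu})$, indexed by integers $\iota\le d$ and $\nu\in\mathbb{Z}$, have independent entries as follows:
\begin{itemize}
\item $\R_{\iota\nu}=0$ for $\nu<\iota$;
\item $\R_{\iota\iota}>0$, and $\R_{\iota\iota}^2$ has the Gamma law of shape $d+1-\iota$ and scale $1$;
\item $\R_{\iota\nu}$ is a standard complex Gaussian for $\nu>\iota$.
\end{itemize}
Define the infinite matrices
$$\X=\R\,\diag\big(q^{j(\nu)}\theta_\nu\big)\,\R^*,\qquad\beta=\diag\big(q^{j(\iota)}(d-kj(\iota))\big)_{\iota\le d},\qquad\M=\beta^{-1/2}\X\beta^{-1/2}.$$
We will see that $\M$ is almost surely bounded and invertible on $\ell^2(\{\iota\le d\})$. So $\X^{-1}:=\beta^{-1/2}\M^{-1}\beta^{-1/2}$ is a compact selfadjoint operator.

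\begin{teo}\label{bottom}
Assume (A) and (B). Suppose that $B$ is stable, $a_j>0$ and $a_{j+1}/a_j\to q\in(0,1)$. Write $n=kp+d$ with $1\le d\le k$, and put $\omega_n=a_p/(n-p)$.
\begin{enumerate}
\item For each $\eps>0$ there is $C_\eps$ such that for large $n$, with probability at least $1-\eps$,
$$|\lambda_l^\pm(X_n)-\lambda_l^\pm(\Lambda_n)|\le\eps\,\lambda_l^\pm(\Lambda_n)+C_\eps\,\omega_n\qquad\text{for all }l .$$
\item Let $\theta_1,\dots,\theta_k$ be the eigenvalues of $H\Sigma_*$, and let $n\to\infty$ with $d$ fixed. Then $X_n$ is invertible with probability tending to one, and the sequences $(\lambda_l^\pm(\omega_nX_n^{-1}))_{l\ge1}$ converge jointly in law to $(\lambda_l^\pm(\X^{-1}))_{l\ge1}$.
\end{enumerate}
\end{teo}

The multiset $\Lambda_n$ has $k(p+1)\ge n$ elements, and only boundedly many of them have modulus below $C_\eps\omega_n/\eps$. So part 1 gives all but a bounded number of the eigenvalues of $X_n$ with relative error $2\eps$.

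\begin{proof}
For $g\in GL_k(\C)$, the substitution $(B,H)\to(Bg,g^{-1}H(g^*)^{-1})$ preserves $X_n$ and stability, and replaces $\Sigma(t)$ by $g^*\Sigma(t)g$. We may therefore assume that $\Sigma_*=I_k$ and $H=\diag(\theta_1,\dots,\theta_k)$. Fix $\rho<1$ such that $a_j/a_i\le C\rho^{2(j-i)}$ for $i\le j$. We keep the notation $O_j$, $R_{ij}$, $S_j$ from the proof of Theorem \ref{bulk}, and put $d_i=n-ki$.

\emph{Step 1: full rank.} Take $t$ close to $1/k$ and $m=\lfloor tn\rfloor$. With probability tending to one, the columns of $V_0,\dots,V_{m-1}$ are independent and the norms in Proposition \ref{iso} are less than $1/(2k)$. On this event, for $j\ge m$ and given $\F_j$, the Gaussian vector $(Q_jB_rg_j)_{r\le k}$ has invertible covariance $\frac1n(Q_jB_rB_s^*Q_j)_{r,s}$ on $W_j^k$. So almost surely the columns stay independent until they span $\C^n$.

Independence of the first $n$ vectors $B_rg_j$ is the non-vanishing of a polynomial in the $g_j$. For large $n$ it has positive probability, hence probability one. Thus $\dim W_i=d_i$ for $i\le p$. After zero rows are dropped, $R=(R_{ij})$ is an $n\times kn$ matrix with block rows $i=0,\dots,p$, the last of which has $d$ rows.

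\emph{Step 2: rescaling.} Let $\delta_i=d_i/(n-i)$, and let $\alpha$ be the $n\times n$ diagonal matrix equal to $a_i\delta_i$ on block row $i$. Put $\tilde R_{ij}=(a_i\delta_i)^{-1/2}R_{ij}a_j^{1/2}$ and $\hat H=H\oplus H\oplus\cdots$. Then $X_n$ is unitarily equivalent to
$$\alpha^{1/2}M_n\alpha^{1/2},\qquad M_n=\tilde R\hat H\tilde R^* .$$
Let $\Delta_n$ be the block diagonal $n\times kn$ matrix whose $i$-th block is the upper triangular Cholesky factor of $\Sigma(i/n)$ for $i<p$, and consists of the first $d$ rows of $I_k$ for $i=p$. The matrices $J_n=\Delta_n\hat H\Delta_n^*$ and $J_n^{-1}$ are uniformly bounded. We estimate $T_n=\tilde R-\Delta_n$.

For $i<j$, condition on $\F_{i+1}$. Since $i\le p<n/2$, \eqref{sphere} gives $\|R_{ij}\|_{L^4}\le Cn^{-1/2}$, and so
\begin{equation}\label{band}
\|(T_n)_{ij}\|_{L^4}\le C\,d_i^{-1/2}\rho^{\,j-i}.
\end{equation}
The norm of one block diagonal $j-i=h$ is the largest norm of its blocks. Restricted to the rows $i\le p-L$, where $L\ge0$, it therefore has $L^4$ norm at most
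$$C\rho^h\Big(\sum_{i\le p-L}d_i^{-2}\Big)^{1/4}\le C\rho^h(L+1)^{-1/4}.$$
This is summable in $h$.

On the main diagonal, $\tilde R_{ii}^*\tilde R_{ii}=S_i/\delta_i$. By \eqref{pivot}, this is within $Cd_i^{-1/2}$ of $\Tr(B^*Q_iB)/d_i$ in $L^4$, and the same summation applies. Moreover, almost surely
$$\max_{i\le p}\big\|\Tr(B^*Q_iB)/d_i-\Sigma(i/n)\big\|\to0 .$$
This follows from Proposition \ref{average} for $i\le tn$, and from Proposition \ref{iso} and $Q_i\le Q_{\lfloor tn\rfloor}$ for $i>tn$, on letting $t\uparrow1/k$.

Let $T_n^L$ be the corner of $T_n$ formed by the blocks with $i>p-L$ and $j\le p+L$. The estimates above, with continuity of the Cholesky factor, show that
\begin{equation}\label{tight}
\|T_n\|\text{ is tight},\qquad\lim_{L\to\infty}\limsup_{n\to\infty}\mathbb{P}\big(\|T_n-T_n^L\|>\eps\big)=0\quad\text{for every }\eps>0 .
\end{equation}

\emph{Step 3: proof of part 1.} Let $P^L$ be the projection onto the block rows $i>p-L$. Given $\eps$, choose $C_0$ and then, for any $\eps'>0$, choose $L$ from \eqref{tight}. With probability at least $1-\eps$ we have $\|T_n\|\le C_0$ and $\|T_n^*x\|\le\eps'\|x\|+C_0\|P^Lx\|$ for all $x$. Also
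$$|\langle x,(M_n-J_n)x\rangle|\le C(1+C_0)\|T_n^*x\|\,\|x\| .$$
For $\eps'$ small enough, this yields $\pm(M_n-J_n)\le c\eps+C_\eps P^L$, where $c$ is such that $|J_n|\ge c$.

Put $Y=\alpha^{1/2}J_n\alpha^{1/2}$. Then $|Y|\ge c\alpha$ and $\|\alpha P^L\|\le C_L\omega_n$, so $\pm(\alpha^{1/2}M_n\alpha^{1/2}-Y)\le\eps|Y|+C_\eps'\omega_n$. The multisets $\EV(Y)$ and $\Lambda_n$ differ only in the block $j=p$, whose elements are $O(\omega_n)$. Lemma \ref{compare} completes the proof of part 1.

\emph{Step 4: the corner is Gaussian.} Fix $L$ and $m=p-L+1$. Let $w:\C^{d_m}\to W_m$ be an $\F_m$-measurable isometry. The corner of $R$ is the triangular Gram--Schmidt factor of $w^*(V_m,\dots,V_{p+L})$.

By Proposition \ref{iso}, $w^*B_rB_s^*w\to\delta_{rs}I$. So the vectors $\sqrt n\,w^*B_rg_j$, for $r\le k$ and $m\le j\le p+L$, converge in law to independent standard Gaussian vectors. The $u_j$ in this range are the orthonormalization of the components of the $g_j$ orthogonal to $g_0,\dots,g_{m-1}$. The Gram matrix of these components tends to $(1-1/k)I$, and $w^*B_r$ annihilates $g_0,\dots,g_{m-1}$. Hence $\sqrt{n-p}\;w^*(V_m,\dots,V_{p+L})$ converges in law to a standard complex Gaussian matrix.

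Subtract $kp$ from all row and column indices. By the Bartlett decomposition, the corner of $\sqrt{n-p}\,R$ converges in law to the corresponding corner of $\R$. Also $\alpha/\omega_n\to\beta$ entrywise. So, padding with zeros, $T_n^L$ converges in law to the corner of
$$\T=\beta^{-1/2}\R\,\diag\big(q^{j(\nu)/2}\big)-\Delta ,$$
where $\Delta:\ell^2(\mathbb{Z})\to\ell^2(\{\iota\le d\})$ is the restriction map. The blocks of $\T$, including the diagonal ones, satisfy \eqref{band}. Thus $\T$ is the norm limit of its corners, and it is compact. By \eqref{tight}, $T_n\to\T$ in law in the space of compact operators. Note that $\M=(\Delta+\T)\hat H(\Delta+\T)^*$ is bounded.

\emph{Step 5: $\M$ is invertible.} Let $z_\nu$ be the columns of $\Delta+\T$, so that $\M=\sum_\nu\theta_\nu z_\nu z_\nu^*$. The matrix $(z_\nu)_{\nu\le d}$ is the identity plus a compact operator. It is triangular with positive diagonal, so back substitution from $\iota=d$ shows that it is injective, hence invertible. Therefore $\sum_{\nu\le d}\theta_\nu z_\nu z_\nu^*$ is invertible. Since $\sum_{\nu>d}\mathbb{E}\|z_\nu\|^2<\infty$, almost surely
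$$\M_h=\M-\sum_{d<\nu\le d+h}\theta_\nu z_\nu z_\nu^*$$
is invertible for all large $h$.

If $\M_h$ is invertible, then so is $\M_{h-1}$, unless $\langle z_\nu,\M_h^{-1}z_\nu\rangle=-1/\theta_\nu$ for $\nu=d+h$. This exception has probability zero: $z_\nu$ is a non-degenerate Gaussian vector independent of $\M_h$, and a non-zero Hermitian form in such a vector has no atoms. Descending in $h$, we find that $\M_0=\M$ is almost surely invertible.

\emph{Step 6: proof of part 2.} By Skorokhod's theorem we may assume that $\|T_n-\T\|\to0$ almost surely. Extend $\Delta_n$ by the identity on the missing indices $\iota\le-kp$, and extend $J_n$ and $M_n$ accordingly. Then $\Delta_n\to\Delta$ and $J_n^{-1}\to J^{-1}$ strongly, where $J=\Delta\hat H\Delta^*$.

As $\T$ is compact, $M_n-J_n$ converges in norm to the compact operator $\M-J$. Hence $J_n^{-1}M_n=1+J_n^{-1}(M_n-J_n)$ converges in norm to the invertible operator $J^{-1}\M$. So $M_n$ is eventually invertible and $M_n^{-1}\to\M^{-1}$ strongly.

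The entries of $\omega_n\alpha^{-1}$ in block $i$ are at most $C\rho^{2(p-i)}$. Padded with zeros, this matrix therefore converges in norm to the compact operator $\beta^{-1}$. It follows that $\omega_n\alpha^{-1/2}M_n^{-1}\alpha^{-1/2}\to\X^{-1}$ in norm, and the eigenvalues converge.
\end{proof}

\section{Applications to Random Matrices}

We now solve \eqref{scatter} in several cases. Random coefficients that are independent of $U$ and satisfy (B) almost surely are covered by conditioning.

\begin{cor}\label{comm}
Assume (A). Let $B$ be a single Hermitian matrix of bounded norm whose spectral distribution converges to a measure $\mu$ that is not a point mass. For the row $(1,B)$ we have
$$t_*=\min\big\{\tfrac12,\ 1-\max_x\mu(\{x\})\big\},\qquad\Sigma(t)=\begin{pmatrix}1&m_t\\ m_t&m_t^2+\sigma_t^2\end{pmatrix},$$
where $(m_t,\sigma_t)$ is the unique solution of \eqref{student} for $0<t<t_*$. The row is stable exactly when all atoms of $\mu$ have mass less than $1/2$. In that case the same formula at $t=1/2$ gives $\Sigma_*$.
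\end{cor}

\begin{proof}
Let $b$ have distribution $\mu$. If $E$ is spanned by $(\xi_1,\xi_2)$, then $\varrho(E)=\mu(\{x:\xi_1+\xi_2x\ne0\})$. Also $\varrho(\C^2)=1$ and $1+B^2\ge1$. This gives the assertions about $t_*$ and stability.

In \eqref{scatter}, $N$ is a real function of $b$, so $\Sigma$ is real, and $\Sigma_{11}=\tau(N^{-1})=1$. Thus $\Sigma$ has the stated form for some $m$ and $\sigma>0$, and then $N=1-t+t(b-m)^2/\sigma^2$. Equation \eqref{scatter} becomes
$$\tau(N^{-1})=1,\qquad\tau((b-m)N^{-1})=0,\qquad\tau((b-m)^2N^{-1})=\sigma^2 .$$
The third condition follows from the first, because $\tau(N^{-1}N)=1$. The first two are \eqref{student}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{intro}]
The anticommutator and the commutator correspond to $H=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $H=\left(\begin{smallmatrix}0&\ii\\-\ii&0\end{smallmatrix}\right)$. By Corollary \ref{comm}, the eigenvalues of $H\Sigma(t)$ are $m_t\pm\sqrt{m_t^2+\sigma_t^2}$ and $\pm\sigma_t$, respectively. Apply Theorem \ref{bottom}, noting that $\omega_n\sim2q^{(n-d)/2}/n$.
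\end{proof}

The correction to the cyclic monotone formula for the commutator never disappears. Indeed, $Q_m\le1$ gives $(1-2t)\Sigma(t)\le\Sigma(0)$. Testing on the vector $(-m_0,1)$ gives $(1-2t)\sigma_t^2\le\sigma_0^2$, so $\frac{1-2t}{1-t}\sigma_t<\sigma_0$ for every $t\in(0,t_*)$.

The depth $t_*$ is also sharp. If $B$ has an eigenvalue of multiplicity $\kappa n$ with $\kappa>1/2$, then the commutator has rank at most $2(1-\kappa)n=2t_*n$.

\begin{ejem}
In terms of the Cauchy transform $G_\mu$, the equations \eqref{student} say that
$$G_\mu(m_t+\ii v)=-\ii\,\frac{1-t}{v},\qquad v=\sigma_t\sqrt{\frac{1-t}t}.$$
For a GUE matrix $B$ we have $z=G_\mu+1/G_\mu$. The solution has $G_\mu=-\ii\sqrt t$, $m_t=0$ and $\sigma_t=\sqrt{1-t}$. So at depth $t=j/n<1/2$, the eigenvalues of both the commutator and the anticommutator are asymptotic to
$$\pm\frac{1-2t}{\sqrt{1-t}}\;a_j .$$
For the square of a GUE matrix we have $z=1/G_\mu+1/(1-G_\mu)$. Now $G_\mu=-\ii\sqrt{t/(1-t)}$ and $m_t=\sigma_t=1-t$. The eigenvalues of the anticommutator are asymptotic to
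$$(1\pm\sqrt2)\,(1-2j/n)\,a_j,$$
whereas the cyclic monotone formula gives $(1\pm\sqrt2)\,a_j$.
\end{ejem}

\begin{ejem}
Consider $B_1AB_2+B_2AB_1$ with independent GUE matrices $B_1,B_2$, a polynomial of the type simulated in \cite[Section 4]{AC}. Non-zero linear combinations of free semicircular elements have trivial kernel \cite{SS}, so $t_*=1/2$. The distribution of $b$ is invariant under sign changes and under exchanging $b_1$ and $b_2$. By uniqueness, $\Sigma(t)=sI_2$ for some $s>0$.

The element $b_1^2+b_2^2$ is free Poisson of rate $2$, so its Cauchy transform $G$ satisfies $z=1/G+2/(1-G)$. The condition $\tau(N^{-1})=1$ says that $G=-t/s$ at $z=-(1-2t)s/t$, which gives $s=1-t$. By Theorem \ref{bulk}, the eigenvalues at depth $j/n<1/2$ are asymptotic to $\pm(1-2j/n)\,a_j$.
\end{ejem}

\begin{thebibliography}{99}
\bibitem{AC} O. Arizmendi and A. Celestino, Polynomial with cyclic monotone elements with applications to random matrices with discrete spectrum, arXiv:1908.00562.
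\bibitem{BD} J. Barlow and J. Demmel, Computing accurate eigensystems of scaled diagonally dominant matrices, \emph{SIAM J. Numer. Anal.} 27 (1990).
\bibitem{BBC} S. Belinschi, H. Bercovici and M. Capitaine, On the outlying eigenvalues of a polynomial in large independent random matrices, arXiv:1703.08102.
\bibitem{BC} S. Belinschi and M. Capitaine, Spectral properties of polynomials in independent Wigner and deterministic matrices, \emph{J. Funct. Anal.} 273 (2017); arXiv:1611.07440.
\bibitem{CFHLS} B. Collins, K. Fujie, T. Hasebe, F. Leid and N. Sakuma, Fluctuations of eigenvalues of a polynomial on Haar unitary and finite rank matrices, arXiv:2309.15396.
\bibitem{CHS} B. Collins, T. Hasebe and N. Sakuma, Free probability for purely discrete eigenvalues of random matrices, \emph{J. Math. Soc. Japan} 70 (2018), 1111--1150.
\bibitem{CLS} B. Collins, F. Leid and N. Sakuma, Matrix models for cyclic monotone and monotone independences, arXiv:2202.11666.
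\bibitem{FM} C. Franks and A. Moitra, Rigorous guarantees for Tyler's M-estimator via quantum expansion, arXiv:2002.00071.
\bibitem{GGOW} A. Garg, L. Gurvits, R. Oliveira and A. Wigderson, Operator scaling: theory and applications, arXiv:1511.03730.
\bibitem{Kar} V. Kargin, Lyapunov exponents of free operators, \emph{J. Funct. Anal.} 255 (2008); arXiv:0712.1378.
\bibitem{KT} J. T. Kent and D. E. Tyler, Redescending M-estimates of multivariate location and scatter, \emph{Ann. Statist.} 19 (1991).
\bibitem{Leh} F. Lehner, Computing norms of free operators with matrix coefficients, \emph{Amer. J. Math.} 121 (1999).
\bibitem{MS} J. A. Mingo and R. Speicher, \emph{Free Probability and Random Matrices}, Springer, 2017.
\bibitem{New} C. M. Newman, The distribution of Lyapunov exponents: exact results for random matrices, \emph{Comm. Math. Phys.} 103 (1986), 121--126.
\bibitem{NSS} A. Nica, D. Shlyakhtenko and R. Speicher, Operator-valued distributions. I. Characterizations of freeness, \emph{Int. Math. Res. Not.} (2002); arXiv:math/0201001.
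\bibitem{SS} D. Shlyakhtenko and P. Skoufranis, Freely independent random variables with non-atomic distributions, \emph{Trans. Amer. Math. Soc.} 367 (2015).
\bibitem{Tyl} D. E. Tyler, A distribution-free M-estimator of multivariate scatter, \emph{Ann. Statist.} 15 (1987).
\end{thebibliography}

\end{document}
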